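\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Moving anchors beyond the $1/N^2$ rate: the optimal gradient norm for every solution profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anchored extragradient methods reduce the squared gradient norm of an $R$-smooth convex-concave function at the rate $O(1/N^2)$. Existing moving anchors have the same worst-case order. We show that moving the anchor can improve the order, and we determine by how much. Let $\|w\|_{(N)}$ be the minimum of $N^{-1/2}\|w'\|_1+\|w''\|_2$ over all splittings $w=w'+w''$. We give a deterministic anchored method whose gradient norm after $N$ evaluations is $O(R\|z^*-z^0\|_{(N)}/N)$. It needs no information about the solution $z^*$, and the bound has no logarithm and no dependence on the dimension. The result extends to constraints and to $\rho$-comonotone problems with $-1/(2R)<\rho\le0$, with a constant depending on $\rho R$. For convex-concave games on simplices the squared residual is $O(R^2/N^3)$. The bound is optimal for each vector $w$ separately: if both players have at least $4(N+1)$ variables, no deterministic method improves it by more than an absolute factor, even when told that $z^*-z^0$ is a signed permutation of $w$. For $\ell_p$ balls with $1\le p\le2$ and for simplices, in dimension at least proportional to $N$, it is also optimal among randomized methods. All bounds count oracle calls, and an anchor update is much more expensive than a gradient step.
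\end{abstract}
\maketitle

\section{Introduction}

We consider the saddle point problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\max_{y\in\R^m}L(x,y),
\end{equation}
where the saddle operator $G=(\nabla_xL,-\nabla_yL)$ is $R$-Lipschitz, and we measure progress by the Euclidean norm of $G$. For convex-concave $L$, the extra anchored gradient method (EAG) of Yoon and Ryu \cite{YR} achieves
\begin{equation}\label{oldrate}
\|G(z)\|^2=O\big(R^2\|z^0-z^*\|^2/N^2\big)
\end{equation}
after $N$ evaluations. It does so by pulling each iterate toward an \emph{anchor}, the initial point $z^0$. The fast extragradient method (FEG) of Lee and Kim \cite{LK} extends this rate to negative comonotone problems. If only $R$ and $\|z^0-z^*\|$ are specified, \eqref{oldrate} cannot be improved in high dimension \cite{Nem,YR}.

Alcala, Chow and Sunkula \cite{ACS} proposed to move the anchor in order to accelerate further. They proved that their update $\bar z^{k+1}=\bar z^k\pm\gamma_{k+1}G(z^{k+1})$ keeps the order $1/N^2$. They also observed numerical gains, in particular on a game played over two simplices, and asked which problem settings a moving anchor can exploit.

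\subsection{Motivations and Contributions}
We answer this question in terms of the \emph{profile} of the solution, meaning the list of absolute values of the coordinates of $z^*-z^0$. The relevant quantity is the norm
\begin{equation}\label{norm}
\|w\|_{(k)}=\min_{w=w'+w''}\Big(\frac{\|w'\|_1}{\sqrt k}+\|w''\|\Big),\qquad k\ge1.
\end{equation}
It never exceeds the Euclidean norm $\|w\|$, and it is much smaller when the coordinates of $w$ decay. Our contributions are as follows.

\begin{enumerate}
\item We construct a moving anchor FEG method that uses only $z^0$, $R$ and the comonotonicity parameter $\rho\in(-\frac1{2R},0]$. For every $N\ge2$ and every solution $z^*$, its residual after $N$ evaluations is at most
\begin{equation}\label{newrate}
\frac{C}{(1+2\rho R)^3}\cdot\frac{R\,\|z^*-z^0\|_{(N)}}{N},
\end{equation}
where $C$ is absolute (Theorem \ref{main}). Constraints are allowed. For fixed $\rho R$ this recovers \eqref{oldrate}. It also gives the squared residual $O(R^2\|z^*-z^0\|_p^2/N^{1+2/p})$ for all $p\in[1,2]$ at once, and $O(R^2/N^3)$ for convex-concave games on simplices.

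\item We prove that \eqref{newrate}, with $\rho=0$, is optimal for every profile (Theorem \ref{lower}). If $n,m\ge4(N+1)$, a deterministic method that is given the profile in advance can gain only an absolute factor. This determines the deterministic minimax rate for every set of possible solutions that is invariant under signed permutations, whether convex or not. In particular, a solution with one nonzero coordinate is as hard for deterministic methods as a general point of the $\ell_1$ ball.

\item For $\ell_p$ balls with $1\le p\le2$, and for games on simplices, we prove matching lower bounds for randomized methods when $n,m\ge4N+8$ (Theorem \ref{random}). These have no logarithmic loss either.
\end{enumerate}

The gain requires an anchor that leaves the span of the observed gradients (Proposition \ref{span}). Ours is the mean of a fixed log-concave distribution, conditioned on halfspaces supplied by extragradient steps. The results concern oracle complexity. The method stores $O(N)$ vectors, its constants are large, and we make no claim about its practical speed.

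\section{Prior Work, Literature Review \& Preliminaries}

\subsection{Halpern iteration and anchoring}
Anchoring goes back to Halpern \cite{Hal}. Its sharp rate for nonexpansive maps is due to Lieder \cite{Lie}, and Park and Ryu \cite{PR} proved a matching lower bound. Cai, Oikonomou and Zheng \cite{COZ} extended FEG to constrained comonotone problems. After \cite{ACS}, moving anchors were studied by Yuan and Zhang \cite{YZ} and by Sun, Zhang and Zhao \cite{SZZ}. Their methods have residual $o(1/N)$ on each fixed problem, with worst-case bounds of the form \eqref{oldrate}.

\subsection{Cutting planes and mismatched geometry}
Guzm\'an \cite{Guz} asked for the complexity of convex minimization when the feasible set and the regularity of the objective are described by different norms. Recent progress is due to Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM}, Mart\'inez-Rubio and Guzm\'an \cite{MG}, and Loginov et al.\ \cite{Log}.

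The last of these is the closest work to ours. For a Lipschitz monotone operator on a known polytope inside the unit $\ell_1$ ball, it obtains the \emph{weak gap} $O(R/N^2)$, up to logarithms of $N$ and of the dimension. The method takes extragradient steps from Steiner points and averages them using a duality certificate. Our search phase has the same architecture. Combining their gap bound with anchoring, as in Theorem \ref{round} below, is also a route to the exponent $3$ on simplices, with logarithmic losses. Our result bounds the residual, needs no known set containing the solution, has no logarithms, and is optimal profile by profile.

We use several other standard ideas. Cuts through a center of gravity are due to Levin and Newman \cite{Lev,New}, and accuracy certificates are studied in \cite{NOR}. Making a gap small first and the gradient small afterwards is familiar in convex minimization \cite{NGGD}. The resisting oracle that selects a largest coordinate comes from \cite{NY,GN}. Conditioning a random matrix on adaptive queries is used for lower bounds in \cite{BHSW}.

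\subsection{Preliminaries}
Put $d=n+m$. Our upper bounds concern the inclusion $0\in G(z)+A(z)$ in $\R^d$, under the following standing assumptions. The map $G$ is $R$-Lipschitz. The operator $A$ is maximal monotone, with resolvent $J_{\eta A}=(I+\eta A)^{-1}$. A solution $z^*$ exists. Finally, for some $\rho\in(-\frac1{2R},0]$, the operator $G+A$ is $\rho$-comonotone:
\[
\ip{g-g'}{z-z'}\ge\rho\|g-g'\|^2\qquad\text{for all } g\in(G+A)(z),\ g'\in(G+A)(z').
\]
We call such a $(z,g)$ a \emph{pair} and $\|g\|$ its \emph{residual}. A convex-concave problem \eqref{problem} is the case $A=0$, $\rho=0$, where $\|g\|=\|\nabla L(z)\|$. We count evaluations of $G$. Our methods use at most one resolvent per evaluation.

For a pair, write $\tilde z=z-\rho g$. Comonotonicity then says that any two pairs satisfy
\begin{equation}\label{mono}
\ip{g-g'}{\tilde z-\tilde z'}\ge0.
\end{equation}
We fix the constants
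\[
\kappa=1+2\rho R\in(0,1],\qquad \eta=\frac1{2R}-\rho,\qquad \theta=\frac\eta2+\rho=\frac{\kappa}{4R},\qquad \lambda=\frac{24}{\kappa^2}.
\]
Note that $\eta R=1-\kappa/2$ and $2|\rho|<\eta$.

The norm \eqref{norm} is the $K$-functional of the couple $(\ell_1,\ell_2)$, see \cite{Hol}. It is invariant under signed permutations and is nondecreasing in each $|w_j|$. Its dual norm is $\max(\sqrt k\|v\|_\infty,\|v\|)$. Directly from the definition,
\begin{equation}\label{compare}
\|w\|_{(1)}=\|w\|,\qquad \|w\|_{(l)}\le\|w\|_{(k)}\le\sqrt{l/k}\,\|w\|_{(l)}\quad(k\le l).
\end{equation}
Let $w'$ collect the coordinates of $w$ whose absolute value exceeds $t=k^{-1/p}\|w\|_p$. Then $\|w'\|_1\le kt$ and $\|w-w'\|^2\le kt^2$, so
\begin{equation}\label{lp}
\|w\|_{(k)}\le2k^{1/2-1/p}\|w\|_p\qquad(1\le p\le2).
\end{equation}

We use two published inequalities.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} for log-concave probability densities \cite{Gru,LV}: every closed halfspace containing the mean has probability at least $1/e$.
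\item \emph{\v{S}id\'ak's inequality} \cite{Sid}: a centered Gaussian vector $(X_i)$ satisfies $\Prob(|X_i|\le t\text{ for all }i)\ge\prod_i\Prob(|X_i|\le t)$.
\end{itemize}

\section{Original Algorithm, FEG}

Given an anchor $\bar z$, FEG starts at $\bar z$ with $g^0=0$. With $\beta_j=\frac1{j+1}$, it iterates
\begin{align*}
z^{j+1/2}&=\beta_j\bar z+(1-\beta_j)\big(z^j-(\eta+2\rho)g^j\big),\\
z^{j+1}&=J_{\eta A}\big(z^{j+1/2}+\eta(1-\beta_j)g^j-\eta G(z^{j+1/2})\big),\\
h^j&=(1-\beta_j)g^j+(z^{j+1/2}-z^{j+1})/\eta,\\
g^{j+1}&=h^j+G(z^{j+1})-G(z^{j+1/2}).
\end{align*}
Each step uses two evaluations. Since $h^j-G(z^{j+1/2})\in A(z^{j+1})$, every $(z^j,g^j)$ with $j\ge1$ is a pair. Inequality \eqref{feg1} below is the Lyapunov estimate of \cite{LK,COZ}. We include its proof because we also need \eqref{feg2}.

\begin{lemma}[FEG Lyapunov functional]\label{feg}
For all $k\ge1$,
\begin{align}
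\ip{g^k}{\bar z-\tilde z^k}&\ge\theta k\|g^k\|^2,\label{feg1}\\
\|\tilde z^k-\bar z\|&\le\lambda\theta\max_{1\le j\le k}j\|g^j\|.\label{feg2}
\end{align}
In particular, $\|g^k\|\le\|\bar z-z^*\|/(\theta k)$.
\end{lemma}

\begin{proof}
Set $u_j=jg^j$, $H_j=(j+1)h^j$, $P_j=\tilde z^j-\bar z$ and $\omega_j=\rho(u_j+u_{j+1})+\eta H_j$. The updates and the Lipschitz bound give
\begin{equation}\label{rec}
(j+1)P_{j+1}=jP_j-\omega_j,\qquad \|H_j-u_{j+1}\|\le\eta R\,\|H_j-u_j\|.
\end{equation}
Thus $j(P_{j+1}-P_j)=-P_{j+1}-\omega_j$ and $(j+1)(P_{j+1}-P_j)=-P_j-\omega_j$. Multiply \eqref{mono} for two consecutive pairs by $j(j+1)$ to get
\[
-\ip{u_{j+1}}{P_{j+1}}+\ip{u_j}{P_j}\ge\ip{u_{j+1}-u_j}{\omega_j}.
\]
For $j=0$ this holds as an identity. The right side equals
\[
\theta\big(\|u_{j+1}\|^2-\|u_j\|^2\big)+\frac\eta2\big(\|H_j-u_j\|^2-\|H_j-u_{j+1}\|^2\big),
\]
and the last term is nonnegative by \eqref{rec}. Hence $V_j=\theta\|u_j\|^2+\ip{u_j}{P_j}$ is nonincreasing. Since $V_0=0$, we obtain \eqref{feg1}.

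Let $U=\max_{j\le k}\|u_j\|$. For $j<k$, \eqref{rec} gives $\|H_j-u_j\|\le2U/(1-\eta R)=4U/\kappa$. Therefore $\|\omega_j\|\le\eta U(2+4/\kappa)\le\lambda\theta U$. Now \eqref{feg2} follows from $kP_k=-\sum_{j<k}\omega_j$. The last assertion follows from \eqref{feg1} and $\ip{g^k}{\tilde z^k-z^*}\ge0$.
\end{proof}

Anchor updates along $G$, with either sign and any coefficients, keep all iterates in the span of the observed gradients. The classical lower bound \cite{Nem,YR}, after a rotation, shows that such methods cannot exploit even the sparsest profile.

\begin{proposition}\label{span}
Let $z^0=0$ and $n,m\ge N+1$. There is an $R$-smooth bilinear $L$ with saddle point $(e_1,0)$ having the following property. If the queries and the output $z$ of a method lie in the span of the preceding values of $G$, then $\|G(z)\|\ge R/(2N+2)$ after $N$ evaluations.
\end{proposition}

\begin{proof}
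Choose orthonormal $v_1,\dots,v_{N+1}\in\R^n$ with $\ip{v_j}{e_1}=t_0:=(N+1)^{-1/2}$. Put $t_j=\ip{v_j}{x}$ and $L=\frac R2\sum_{j=1}^{N+1}y_j(t_j-t_{j-1})$. By induction, the first $i$ values of $G$ lie in $\operatorname{span}(v_1,\dots,v_i)\times\operatorname{span}(e_1,\dots,e_i)$. The output therefore has $t_{N+1}=0$. Cauchy--Schwarz gives $\|\nabla_yL\|\ge\frac R2t_0/\sqrt{N+1}$.
\end{proof}

\section{FEG with a central moving anchor}

Let $\xi\in\R^d$ have independent coordinates, each the sum of a standard Gaussian and an independent variable with density $\frac12e^{-|t|}$. The density of $\xi$ is positive and log-concave. Given an integer $k\ge1$ and a number $r>0$, let
\[
\sigma=2r/\sqrt k,\qquad \nu=\text{the law of }z^0+\sigma\xi.
\]
Call a point \emph{central} for a polyhedron $S$ with $\nu(S)>0$ if every closed halfspace containing the point contains at least the fraction $0.35$ of the $\nu$-mass of $S$. By Gr\"unbaum's inequality, the mean of $\nu$ conditioned on $S$ is central, and this is our default choice. The proofs use only centrality, which leaves room for approximating the mean by sampling as in \cite{BV}.

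\medskip
\noindent\textbf{Round$(k,r)$.} Start with $S_0=\R^d$.
\begin{enumerate}
\item For $i=1,\dots,4k$, move the anchor to a point $\bar z_i$ that is central for $S_{i-1}$. Take one FEG step with this anchor, obtaining a pair $(z_i,g_i)$. If $g_i=0$, return this pair. Otherwise set
\[
S_i=S_{i-1}\cap\{u:\ip{g_i}{\bar z_i-u}\ge0\}.
\]
\item Define $\ell_i(u)=\ip{g_i}{\tilde z_i-u}+\frac\theta2\|g_i\|^2$. Choose weights $\alpha_i\ge0$ with sum $1$ that minimize
\begin{equation}\label{cert}
\max\Big\{\sum_i\alpha_i\ell_i(u):\ \|u-z^0\|_{(k)}\le2r\Big\}.
\end{equation}
\item Move the anchor to $\bar z=\sum_i\alpha_i\tilde z_i$. Take $k$ FEG steps with this anchor and return the last pair.
\end{enumerate}
\medskip

A round uses at most $10k$ evaluations. Step (2) is a convex program and uses none. Every cut passes through a central point, so
\begin{equation}\label{mass}
0.35^{\,i}\le\nu(S_i)\le0.65^{\,i}.
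\end{equation}

The distribution of $\xi$ is chosen for the next lemma. Its exponential part makes a shift cost only its $\ell_1$ norm, and its Gaussian part pays for Euclidean shifts. Neither cost depends on $d$.

\begin{lemma}\label{ball}
Let $v_1,\dots,v_l$ be unit vectors and $B=\{b:|\ip{v_i}{b}|\le6\text{ for all }i\}$. For all $w',w''\in\R^d$,
\[
\Prob(\xi\in w'+w''+B)\ge\exp\Big(-\|w'\|_1-\frac{\|w''\|^2}2-\frac l6\Big).
\]
\end{lemma}

\begin{proof}
The density $f$ of $\xi$ satisfies $f(b+w')\ge e^{-\|w'\|_1}f(b)$. Indeed, the two-sided exponential density has this property, and convolution preserves it. So we may assume $w'=0$.

A two-sided exponential variable is a centered Gaussian with random variance $2E$, where $E$ is standard exponential. Hence, conditionally on variables $D_j\ge1$ of mean $3$, the vector $\xi$ is centered Gaussian with covariance $\operatorname{diag}(D_j)$. Since $B=-B$, averaging the Gaussian density at $w''+b$ and $w''-b$ gives
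\[
\Prob(\xi\in w''+B\mid D)\ge e^{-\|w''\|^2/2}\,\Prob(\xi\in B\mid D).
\]
A standard Gaussian $X$ satisfies
\[
\Prob(|X|\le t)\ge1-e^{-t^2/2}\ge(1+2/t^2)^{-1}\ge e^{-2/t^2}.
\]
Put $s_i^2=\sum_jv_{ij}^2D_j$, so that $\E s_i^2=3$. \v{S}id\'ak's inequality gives $\Prob(\xi\in B\mid D)\ge\exp(-\sum_is_i^2/18)$. Take expectations and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{search}
Put $\tau=6\sigma=12r/\sqrt k$ and $\delta=\tau^2/(2\theta)=72r^2/(\theta k)$. If step (1) does not return early, then:
\begin{enumerate}
\item[(a)] every anchor satisfies $\|\bar z_i-z^0\|_{(k)}\le19r$;
\item[(b)] the optimal value of \eqref{cert} is at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|t|\le\frac12$ we have $\E e^{t\xi_j}=e^{t^2/2}/(1-t^2)\le e^{2t^2}$. Let $v\ne0$ satisfy $\max(\sqrt k\|v\|_\infty,\|v\|)\le1$. Markov's inequality for $\exp(\frac{\sqrt k}2\ip v\xi)$ gives
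\[
\Prob(\ip v\xi\ge t)\le\exp\big(k/2-t\sqrt k/2\big).
\]
Take $t=\ip v{\bar z_i-z^0}/\sigma$. By centrality and \eqref{mass}, this probability is at least $0.35^{4k}\ge e^{-4.2k}$. Hence $t\le9.4\sqrt k$, and $\ip v{\bar z_i-z^0}\le19r$. Maximizing over $v$ proves (a).

(b) Suppose not. By the minimax theorem there is a point $u$ with $\|u-z^0\|_{(k)}\le2r$ and $\ell_i(u)\ge\delta$ for all $i$. Inequality \eqref{feg1} for one step gives
\[
\ip{g_i}{\bar z_i-u}\ge\frac\theta2\|g_i\|^2+\delta\ge\tau\|g_i\|.
\]
Thus $u+\sigma B\subseteq S_{4k}$, where $B$ is the set in Lemma \ref{ball} for the $4k$ vectors $g_i/\|g_i\|$.

Write $u-z^0=\sigma(w'+w'')$ with $\|w'\|_1/\sqrt k+\|w''\|\le\sqrt k$. Then $\|w''\|\le\sqrt k$, and so
\[
\|w'\|_1+\tfrac12\|w''\|^2\le\|w'\|_1+\sqrt k\|w''\|\le k.
\]
Lemma \ref{ball} yields $\nu(S_{4k})\ge e^{-5k/3}$. This contradicts \eqref{mass}, because $0.65^4<0.18<e^{-5/3}$.
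\end{proof}

The final anchor need not be close to $z^*$ in the Euclidean norm. The next proof uses the certificate \eqref{cert} in place of a distance bound.

\begin{theorem}[One round]\label{round}
Let $\Gamma=73\lambda/\theta=7008R/\kappa^3$. If $\|z^*-z^0\|_{(k)}\le r$ for some solution $z^*$, then Round$(k,r)$ returns a pair with residual at most $\Gamma r/k$.
\end{theorem}

\begin{proof}
We may assume that step (1) does not return early. Let $\Lambda=\sum_i\alpha_i\ell_i$, which is an affine function. By \eqref{mono} and Lemma \ref{search}(b),
\begin{equation}\label{atsol}
0\le\frac\theta2\sum_i\alpha_i\|g_i\|^2\le\Lambda(z^*)\le\delta.
\end{equation}
Moreover, $\Lambda\le\delta$ on the $\|\cdot\|_{(k)}$-ball of radius $r$ around $z^*$. Since $\Lambda(z^*)\ge0$, the gradient of $\Lambda$ has dual norm at most $\delta/r$. Therefore
\begin{equation}\label{growth}
\Lambda(u)\le\delta\big(1+\|u-z^*\|_{(k)}/r\big)\qquad\text{for all }u\in\R^d.
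\end{equation}

By \eqref{atsol} and Cauchy--Schwarz, $\sum_i\alpha_i\|g_i\|\le\tau/\theta$. By \eqref{feg2} for one step, $\|\tilde z_i-\bar z_i\|\le\lambda\theta\|g_i\|$. Together with Lemma \ref{search}(a), these give
\begin{equation}\label{anchor}
\|\bar z-z^*\|_{(k)}\le20r+\lambda\tau\le(20+12\lambda)r.
\end{equation}

Now let $(z^j,g^j)$, $1\le j\le k$, be the pairs of step (3). By \eqref{feg1} and \eqref{mono},
\[
\theta j\|g^j\|^2\le\ip{g^j}{\bar z-\tilde z^j}
=\sum_i\alpha_i\ip{g^j}{\tilde z_i-\tilde z^j}
\le\sum_i\alpha_i\ip{g_i}{\tilde z_i-\tilde z^j}\le\Lambda(\tilde z^j).
\]
Let $M=\theta\max_{j\le k}j\|g^j\|$, and take an index $j$ attaining the maximum. Then $\|\tilde z^j-\bar z\|\le\lambda M$ by \eqref{feg2}. Using \eqref{growth}, \eqref{anchor} and $\lambda\ge24$, we obtain
\[
M^2\le\theta k\,\Lambda(\tilde z^j)\le72r^2\big(21+12\lambda+\lambda M/r\big)\le72\lambda r^2\big(13+M/r\big).
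\]
It follows that $M/r\le72\lambda+13\le73\lambda$. Finally, $\|g^k\|\le M/(\theta k)$.
\end{proof}

\subsection{Convergence without information about the solution}
The complete method stores one pair $(z,g)$. It initializes this pair by one FEG step with anchor $z^0$, and it sets $k=1$. While $g\ne0$, it repeats the following instruction.
\begin{quote}
Run Round$\big(k,\,k\|g\|/(2\Gamma)\big)$. If the returned residual is at most $\|g\|/2$, store the returned pair. Otherwise double $k$.
\end{quote}

\begin{theorem}[Convergence rate with a central moving anchor]\label{main}
There is an absolute constant $C$ with the following property. Under the standing assumptions, for every $N\ge2$ and every solution $z^*$, the pair stored after $N$ evaluations satisfies
\[
\|g\|\le\frac{C}{(1+2\rho R)^3}\cdot\frac{R\,\|z^*-z^0\|_{(N)}}{N}.
\]
\end{theorem}

\begin{proof}
Put $\varepsilon(k)=2\Gamma\|z^*-z^0\|_{(k)}/k$. By \eqref{compare},
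\begin{equation}\label{regular}
\varepsilon(l)\le\varepsilon(k)\le(l/k)^{3/2}\varepsilon(l)\qquad(k\le l).
\end{equation}
By Theorem \ref{round}, a round with index $k$ succeeds whenever $\|g\|\ge\varepsilon(k)$. Initially $\|g\|\le\varepsilon(1)$, by Lemma \ref{feg}. The index reaches a value $k>1$ only after a failure at $k/2$. Consequently $\|g\|\le2^{3/2}\varepsilon(k)$ whenever the current index is $k$.

Fix a power of two $K$, and count the rounds that start with $\|g\|>\varepsilon(K)$. All of them have index at most $K$. When the index is $K2^{-l}$, we have $\|g\|\le2^{3(l+1)/2}\varepsilon(K)$, and every round at this index except the last halves $\|g\|$. So at most $\frac32(l+1)+1$ of the counted rounds have this index. Thus $\|g\|\le\varepsilon(K)$ after at most
\[
2+10K\sum_{l\ge0}2^{-l}\Big(\frac32l+\frac52\Big)=2+80K\le82K
\]
evaluations.

If $N\ge82$, take the largest power of two with $82K\le N$. If $2\le N<82$, use the initial bound $\|g\|\le\varepsilon(1)$. In both cases \eqref{regular} gives $\|g\|\le164^{3/2}\varepsilon(N)$.
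\end{proof}

\begin{corollary}\label{examples}
The following bounds hold after $N\ge2$ evaluations, with absolute implied constants.
\begin{enumerate}
\item[(a)] Let $L$ be $R$-smooth and convex-concave with a saddle point $z^*$. Then, for all $p\in[1,2]$,
\[
\|\nabla L(z)\|^2=O\big(R^2\|z^*-z^0\|_p^2/N^{1+2/p}\big).
\]
\item[(b)] Let $L$ be $R$-smooth and convex-concave on a product $Z$ of two probability simplices, and let $\mathcal N_Z$ be the normal cone. Then
\[
\operatorname{dist}\big(0,G(z)+\mathcal N_Z(z)\big)^2=O(R^2/N^3).
\]
\item[(c)] Let $T$ be nonexpansive in the Euclidean norm, with a fixed point $z^*$. Then $\|z-Tz\|=O(\|z^*-z^0\|_{(N)}/N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use \eqref{lp}. For (b), take $A=\mathcal N_Z$ and $z^0=0$, and note that $\|z^*\|_1=2$. We may replace $G$ by $G\circ\operatorname{proj}_Z$, which leaves $G+A$ unchanged and makes all queries feasible. For (c), the operator $I-T$ is monotone and $2$-Lipschitz.
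\end{proof}

\section{Lower bounds for convex-concave problems}

In this section $z^0=0$. A method makes $N\ge1$ queries at arbitrary points, receives the value and gradient of $L$ at each, and then outputs an arbitrary point. There is no span assumption.

\subsection{Optimality for every profile}

\begin{theorem}\label{lower}
Let $n,m\ge4(N+1)$ and $w\in\R^{n+m}$. For every deterministic method, which may depend on $w$, there is an $R$-smooth convex-concave $L$ with the following two properties. Some signed permutation of $w$ is a saddle point of $L$, and the output $z$ satisfies
\[
\|\nabla L(z)\|\ge\frac{R\,\|w\|_{(N)}}{2300\,N}.
\]
\end{theorem}

The usual bilinear construction chooses its solution inside a Euclidean ball, so it does not respect a prescribed profile. We use instead an augmented Lagrangian for a list of sign constraints. Its multiplier is restricted to the cone of nonincreasing sequences, which makes each query reveal only one constraint.

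\begin{lemma}\label{resist}
Put $s=N+1$ and $k=4s$. Let $v_1,\dots,v_k\in\R^n$ be orthonormal, let $\mu>0$, and let $y^*\in\R^m$ with $m\ge2s$. For every deterministic method there are a set $I\subset\{1,\dots,k\}$ of size $s$ and a $7$-smooth convex-concave $L$ such that:
\begin{enumerate}
\item[(a)] $(x,y^*)$ is a saddle point whenever $\ip{v_j}x\le0$ for all $j\in I$ and $\sum_{j=1}^k\ip{v_j}x\ge\mu$;
\item[(b)] the output satisfies $\|\nabla L\|\ge\mu/k^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The function.} We will choose distinct indices $j_1,\dots,j_s$, which form $I$, and orthonormal vectors $f_1,\dots,f_s\in\R^m$. Write
\[
t_0=0,\qquad t_i=\ip{v_{j_i}}x,\qquad b_i=\ip{f_i}{y-y^*},\qquad \Sigma=\sum_{j=1}^k\ip{v_j}x.
\]
Let $\mathcal M=\{\phi\in\R^s:\phi_1\ge\dots\ge\phi_s\ge0\}$, put $\phi_{s+1}=0$, and define
\begin{equation}\label{hard}
L(x,y)=\max_{\phi\in\mathcal M}\Big[\sum_{i=1}^s\phi_i(t_i-t_{i-1})-\frac12\|\phi-b\|^2\Big]+\frac{(\mu-\Sigma)_+^2}{2k}.
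\end{equation}
The maximum is convex in $x$, as a maximum of affine functions. It is concave in $y$, as a partial maximum of a function that is jointly concave in $(\phi,y)$.

Set $c_i=b_i+t_i-t_{i-1}$. The maximizer is $\phi=\operatorname{proj}_{\mathcal M}c$, and the maximum equals $\frac12\|\operatorname{proj}_{\mathcal M}c\|^2-\frac12\|b\|^2$. The map $(x,y)\mapsto c$ is $\sqrt5$-Lipschitz, so $\nabla L$ is Lipschitz with constant at most $5+1+1=7$. Explicitly,
\begin{equation}\label{grad}
\nabla_yL=\sum_{i=1}^s(\phi_i-b_i)f_i,\qquad
\nabla_xL=\sum_{i=1}^s(\phi_i-\phi_{i+1})v_{j_i}-\frac{(\mu-\Sigma)_+}k\sum_{j=1}^kv_j.
\end{equation}
The polar cone $\mathcal M^\circ$ consists of the vectors whose partial sums are all nonpositive. At a point as in (a), we have $b=0$, and the partial sums of $c$ are the numbers $t_i\le0$. Hence $\phi=0$ and $\nabla L=0$. This proves (a).

\emph{The resisting oracle.} Suppose that, at some point, $b_l=0$ and $t_l\le t_i$ for all $l>i$. Summation by parts gives, for every $\phi\in\mathcal M$,
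\[
\sum_{l>i}\phi_l(t_l-t_{l-1})=\sum_{l>i}(\phi_l-\phi_{l+1})(t_l-t_i)\le0.
\]
Setting $\phi_l=0$ for all $l>i$ therefore keeps $\phi$ in $\mathcal M$ and does not decrease the bracket in \eqref{hard}. So the unique maximizer vanishes beyond position $i$. The value and gradient at this point then depend only on $j_1,\dots,j_i$ and $f_1,\dots,f_i$.

Treat the output as query number $s$. At query $(x^i,y^i)$, let $j_i$ maximize $\ip{v_j}{x^i}$ among the unused indices. Choose a unit vector $f_i$ orthogonal to $f_l$ and to $y^l-y^*$ for all $l<i$, which is possible because $m\ge2s$. Answer using \eqref{hard} with $s$ replaced by $i$. All later choices satisfy $b_l=0$ and $t_l\le t_i$ at this query. Hence every answer agrees with the final function.

\emph{The output.} Let $\epsilon=\|\nabla L\|$ at the output. Since $c-\phi\in\mathcal M^\circ$, formula \eqref{grad} gives
\[
t_i\le\sum_{l\le i}(\phi_l-b_l)\le\sqrt s\,\epsilon\qquad(1\le i\le s).
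\]
For $j\notin I$, the choice of $j_s$ gives $\ip{v_j}x\le t_s$. Thus $\Sigma\le k\sqrt s\,\epsilon=k^{3/2}\epsilon/2$.

On the other hand, $\nabla_xL$ has the component $-(\mu-\Sigma)_+/k$ along each of the $3k/4$ vectors $v_j$ with $j\notin I$. Hence $\mu-\Sigma\le2\sqrt k\,\epsilon\le k^{3/2}\epsilon/2$. Adding the two estimates proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $w\ne0$. Exchanging the players and negating $L$ if necessary, we may also assume $n\ge m$. Let $a_1\ge\dots\ge a_{n+m}\ge0$ be the sorted absolute values of $w$. Put $a=(a_1,\dots,a_n)$ and $y^*=(a_{n+1},\dots,a_{n+m})$. With $s,k$ as in Lemma \ref{resist}, define
\[
H=\sum_{j\le k}a_j,\qquad T=\Big(\sum_{k<j\le n}a_j^2\Big)^{1/2}.
\]
Since $m\le n$, we have $\|y^*\|_{(k)}\le\|a\|_{(k)}$. Therefore
\begin{equation}\label{headtail}
\|w\|_{(k)}\le2\|a\|_{(k)}\le2\big(H/\sqrt k+T\big).
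\end{equation}
We choose $v_1,\dots,v_k$ and $\mu$ so that, for every $I$ of size $s$, some signed permutation $x$ of $a$ satisfies the conditions in Lemma \ref{resist}(a).

\emph{Case 1: $T\le\sqrt2H/\sqrt k$.} Take $v_j=e_j$ and $\mu=H/2$. Given $I$, place the $s$ smallest of $a_1,\dots,a_k$ in the positions $I$, with negative signs. Place the other $3s$ in the remaining positions of $\{1,\dots,k\}$, with positive signs. The negative entries have total absolute value at most $H/4$, so $\Sigma\ge H/2$. In this case $H/\sqrt k+T\le5\mu/\sqrt k$.

\emph{Case 2: $T>\sqrt2H/\sqrt k$.} For $1\le j\le k$, let $a^{(j)}$ be the restriction of $a$ to the positions $k+j,2k+j,\dots$, and put $q_j=\|a^{(j)}\|$. Because $a$ is sorted,
\[
q_1\ge\dots\ge q_k,\qquad q_1^2\le a_{k+1}^2+q_k^2.
\]
Also $kq_1^2\ge T^2>2H^2/k\ge2ka_{k+1}^2$. It follows that $q_k\ge q_1/\sqrt2>0$. Take $v_j=a^{(j)}/q_j$ and $\mu=\sqrt k\,T/4$. Given $I$, obtain $x$ from $a$ by reversing the signs of the blocks $a^{(j)}$ with $j\in I$. Then
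\[
\Sigma\ge kq_1\Big(\frac3{4\sqrt2}-\frac14\Big)\ge\frac{kq_1}4\ge\mu.
\]
In this case $H/\sqrt k+T\le7\mu/\sqrt k$.

In both cases, \eqref{headtail} and \eqref{compare} give $\mu\ge\sqrt k\|w\|_{(k)}/14\ge\sqrt N\|w\|_{(N)}/14$. Apply Lemma \ref{resist}, multiply $L$ by $R/7$, and use $k\le8N$ and $98\cdot8^{3/2}<2300$.
\end{proof}

Combining Theorems \ref{main} and \ref{lower} gives the minimax rate.

\begin{corollary}\label{minimax}
Let $N\ge2$ and $n,m\ge4(N+1)$. Let $W\subset\R^{n+m}$ be nonempty, bounded and invariant under signed permutations. Consider the $R$-smooth convex-concave functions having a saddle point in $W$. The best worst-case gradient norm of a deterministic method with $N$ queries is, up to absolute constants,
\[
\frac RN\sup_{w\in W}\|w\|_{(N)}.
\]
The method of Theorem \ref{main} attains this rate for all such $W$ simultaneously.
\end{corollary}

For example, if $W$ is the set of unit vectors with at most $l$ nonzero coordinates, the rate is $\frac RN\min(1,\sqrt{l/N})$. If $W$ is the unit $\ell_p$ ball with $0<p\le1$, the rate is $R/N^{3/2}$.

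\subsection{Randomized methods}
A method with few queries cannot learn the determinant of a random orthogonal matrix. We use this to make a solvable linear system indistinguishable from an unsolvable one.

\begin{lemma}\label{det}
Let $s=2N+4$, $r>0$ and $b=\frac r{2\sqrt s}e_1\in\R^s$. Consider a randomized procedure that makes $N$ queries $(x,y)\mapsto(Qx,Q^{\mathsf T}y)$ to an orthogonal $s\times s$ matrix $Q$ and then outputs $x$. There is a matrix $Q$ such that $(I-Q)x^*=b$ for some $\|x^*\|\le r$, while
\[
\Prob\big(\|(I-Q)x-b\|\ge r/(8s)\big)\ge1/2.
\]
\end{lemma}

\begin{proof}
Draw $Q$ from the Haar measure on the orthogonal group, and let the procedure also query its output. The transcript specifies $Q$ on a subspace $V$ with $\dim V\le2N+2<s$. Conditionally on the transcript, $Q$ is uniform among the orthogonal matrices with this restriction. This follows by induction on the queries, since each product reveals the remaining Haar block, or its transpose, on one vector determined by the past. Composing $Q$ with a reflection that fixes $V$ preserves this conditional law and changes the determinant. So $\det Q$ is independent of the transcript, and hence of $q=(I-Q)x-b$.

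Condition on $\det Q=-1$. As $s$ is even, $Q$ has the eigenvalue $1$. Choose $f$ uniformly among its unit fixed vectors. By invariance under conjugation, $f$ is uniform on the sphere. The density of $f_1$ is at most $\sqrt{s/(2\pi)}$, so $|f_1|\ge1/(4\sqrt s)$ with probability at least $0.8$. On this event,
\[
\|q\|\ge|\ip fq|=|\ip fb|\ge r/(8s).
\]
By independence, $\|q\|\ge r/(8s)$ also has probability at least $0.8$ given $\det Q=1$.

Now condition on $\det Q=1$, and let $F=I-2e_1e_1^{\mathsf T}$. The matrix $FQ$ is uniform among those of determinant $-1$. Choose its fixed vector $f$ as above. Then $(I-Q)f=2f_1e_1$. Thus $x^*=\|b\|f/(2f_1)$ solves the system, and $\|x^*\|\le r$ with probability at least $0.8$. Both events hold with probability at least $0.6$. Fubini's theorem now gives the required $Q$.
\end{proof}

\begin{theorem}\label{random}
Let $n,m\ge4N+8$. There is an absolute constant $c>0$ such that the following hold for every randomized method with $N$ queries.
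\begin{enumerate}
\item[(a)] For each $p\in[1,2]$, there is an $R$-smooth bilinear $L$ with a saddle point $\|z^*\|_p\le1$ for which, with probability at least $1/2$,
\[
\|\nabla L(z)\|^2\ge cR^2/N^{1+2/p}.
\]
\item[(b)] On the product $Z$ of the simplices in $\R^n$ and $\R^m$, there is an $R$-smooth convex-concave $L$ for which the output $z\in Z$ satisfies, with probability at least $1/2$,
\[
\operatorname{dist}\big(0,G(z)+\mathcal N_Z(z)\big)^2\ge cR^2/N^3.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both constructions, one query to $L$ can be simulated by one query to $Q$. It suffices to treat one value of $R$, since we can rescale $L$.

(a) Apply Lemma \ref{det} with $r=s^{1/2-1/p}$, so that $\|x^*\|_p\le1$. Take $L=\ip y{(I-Q)x-b}$, using the first $s$ coordinates of each player. This function is $2$-smooth, $(x^*,0)$ is a saddle point, and $\nabla_yL=(I-Q)x-b$.

(b) Take $r=s^{-1/2}$. For a vector of either player, define $Px=(x_j-x_{s+j})_{j\le s}$. Every $u\in\R^s$ with $\|u\|\le r$ equals $P\hat u$ for a point $\hat u$ of the simplex with $\|\hat u\|\le2r$. To see this, start from $(u_+,u_-)$ and spread the remaining mass evenly over the first $2s$ coordinates.

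Put $h(x)=\frac12(\|x\|-2r)_+^2$ and
\[
L(x,y)=\ip{Py}{(I-Q)Px-b}+h(x)-h(y).
\]
This function is convex-concave and $5$-smooth. At the output $z=(x,y)$, let $q=(I-Q)Px-b$. By Lemma \ref{det}, for a suitable $Q$ we have $\|q\|\ge r/(8s)$ with probability at least $1/2$.

On this event, let $x'$ and $y'$ be the lifts of $x^*$ and $rq/\|q\|$ just described, and define $t\ge0$ by $t^2=2h(x)+2h(y)$. For every $g\in G(z)+\mathcal N_Z(z)$, convexity and concavity give
\[
r\|q\|+\frac{t^2}2=L(x,y')-L(x',y)\le\ip g{z-(x',y')}\le\|g\|(t+6r).
\]
Hence $r\|q\|\le\frac12\|g\|^2+6r\|g\|$. This implies $\|g\|\ge\min(r,\|q\|/7)\ge s^{-3/2}/56$.
\end{proof}

\begin{remark}
Loginov et al.\ \cite{Log} ask whether their exponent $2$ for the weak gap on the $\ell_1$ ball is optimal for randomized methods. Lemma \ref{det} shows that it is. Use the bilinear function in (a) with $r=1/(2\sqrt s)$, and test the output against $u=(x^*,y')$ with $\|y'\|_1=1/2$. Then $\|u\|_1\le1$ and $\ip{G(u)}{z-u}=\ip{y'}q$. For the best $y'$ this equals $\|q\|_\infty/2$, which is at least $1/(32s^2)$ with probability at least $1/2$.
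\end{remark}

\section{Conclusion}

For smooth convex-concave problems, a moving anchor can replace the distance $\|z^*-z^0\|$ in the anchored rate by $\|z^*-z^0\|_{(N)}$. When both players have at least $4(N+1)$ variables, no deterministic method can improve this by more than a constant, for any profile of the solution. For games on simplices in dimension at least proportional to $N$, the optimal squared residual has order $R^2/N^3$, with or without randomization.

Three questions remain. We do not know the randomized complexity of a prescribed sparse profile, since Theorem \ref{random} covers only balls and simplices. We have not determined the best dependence on $1+2\rho R$. Finally, it would be useful to obtain part of the gain with an anchor update that costs about as much as a gradient step.

\end{document}
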